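\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Multi-Affine Composition of Control Barrier Functions]{Multi-Affine Composition of Control Barrier Functions for Stochastic Hybrid Systems, with Exact Worst-Case Bounds for a Class of Saturated Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

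\begin{abstract}
We study what local barrier inequalities imply for a network of $N$ continuous-time stochastic hybrid subsystems with independent noises. The known small-gain construction adds up the local functions. For identical subsystems, its bound on the probability that all of them are unsafe at once does not decrease with $N$. We compose the local functions by multi-affine polynomials instead. When the decay is linear and the coupling gains saturate at the unsafe levels, we bound this probability through the probability that an explicit noisy voter model reaches its all-ones state. This holds on any graph and needs no small-gain condition. If each decay term also covers the noise and coupling terms at the unsafe levels, the bound is the \emph{exact worst case} over all networks with the given constants. For general gains, we give a product construction that contains the small-gain theorem of Nejati, Soudjani and Zamani as a limiting case. With identical constants, linear gains, a uniform small-gain margin and local functions bounded by $b$, it shows that a fraction of the subsystems above an explicit threshold is unsafe within a fixed horizon with probability $e^{-\Omega(N/b)}$. The order $N/b$ is optimal, so boundedness cannot simply be dropped. For a fully-interconnected Kuramoto network of $100$ oscillators, the same local functions give the bound $1.2\times10^{-56}$ in place of $0.05$.
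\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations and State of the Art.}
Barrier functions certify the safety of stochastic systems without discretizing the state set \cite{PJP07}, by way of Kushner's supermartingale inequality \cite{Kus67}. For a large network, one computes a function for each subsystem and then combines these functions. Nejati, Soudjani and Zamani \cite[Theorem 4.2]{NSZ22} did so for subsystems with Brownian noise, Poisson jumps and Markovian switching. They proved that, under a small-gain condition, a weighted sum of the local functions is a barrier function for the set in which all subsystems are unsafe.

Other compositional results treat discrete-time systems by small-gain arguments \cite{ALZ21}, Markovian switching by dissipativity \cite{LF22}, and hybrid systems with scheduled resets \cite{ZASL24}. Recent work also gives safety small-gain theorems for deterministic networks \cite{WLJ26} and necessary and sufficient barrier conditions for a single stochastic system \cite{Xue26}.

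A weighted sum, as in \cite{NSZ22,LF22,ZASL24}, makes no use of the independence of the noises. Consider identical subsystems with initial level $\gamma$, unsafe level $\lambda$ and noise constant $\psi$. The sum and the first case of Kushner's inequality bound the probability that all $N$ subsystems are unsafe at some time in $[0,T]$ by
\begin{equation}\label{eq:one}
1-(1-\gamma/\lambda)e^{-\psi T/\lambda}.
\end{equation}
This is just the bound for one subsystem. It is natural to ask for the best bound that the local inequalities imply.

{\bf Contributions.}
First, we answer this question for linear decay and saturated gains (Theorem~\ref{thm:main}). We construct a time-varying barrier function from a noisy voter model whose rates are read off the local constants. It is valid on every graph, with no small-gain condition. Under the margin condition \eqref{eq:margin}, which is the vector form of Kushner's condition $\kappa\lambda\ge\psi$, it gives the exact worst-case probability for every horizon. For $N=1$ this value is \eqref{eq:one}.

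Second, for general nonlinear gains we embed \cite[Theorem 4.2]{NSZ22} in a family of product barrier functions (Theorem~\ref{thm:prod}). These also cover the event that at least $k$ subsystems are unsafe. For linear gains with a uniform small-gain margin, identical constants and local functions bounded by $b$, they give bounds $e^{-\Omega(N/b)}$ on every topology once $k/N$ exceeds an explicit threshold. The order $N/b$ cannot be improved.

Third, for homogeneous fully-interconnected networks with saturated gains, we give closed-form bounds for every $k$ (Theorem~\ref{thm:full}). Under \eqref{eq:margin} and with zero initial levels, they determine the worst-case Laplace transform of the failure time exactly. All proofs are in the Appendix.

{\bf Related Work.}
We keep the model of \cite{NSZ22} and change only the composition step. We do not revisit the automata-based decomposition of that paper; our results concern individual reachability tasks.

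Several of our tools come from probability theory. The voter model and its duality with coalescing random walks go back to \cite{HL75}; the noisy version is studied in \cite{GM95}. Lemma~\ref{lem:comp} is an inequality version of the moment duality for stepping-stone models \cite{Shi80}. The closest result we know is the comparison theorem of Cox, Fleischmann and Greven \cite{CFG96}, which orders certain expectations of linearly interacting diffusions by their diffusion coefficients. Our setting differs in two ways: the processes satisfy only drift inequalities, and the quantity to be bounded is a hitting probability. The step that handles hitting probabilities is Lemma~\ref{lem:pos}.

Our extremal networks combine bold play \cite{DS65} with an infinite-rate limit, in the spirit of \cite{KM10}. The product construction is a form of the exponential moment method. On the complete graph the voter model is Moran's model, whose spectral theory is classical \cite{KM62}. We are not aware of an earlier determination of the worst-case probability for a coupled continuous-time network.

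\section{Continuous-Time Stochastic Hybrid Systems}

\subsection{Notation}
Let $[N]=\{1,\dots,N\}$, and let $\one$ be the all-ones vector. For $S\subseteq[N]$, put $y^S=\prod_{i\in S}y_i$ and $e_m(y)=\sum_{|S|=m}y^S$. We write $S\setminus i$ and $S\cup j$ for $S\setminus\{i\}$ and $S\cup\{j\}$.

A polynomial $\sum_Sc_Sy^S$ is called \emph{multi-affine}. It is \emph{positive} if all $c_S\ge0$, in which case it is nonnegative and nondecreasing on $\R_{\ge0}^N$. We identify a function on $\{0,1\}^N$ with its unique multi-affine extension. At $y\in[0,1]^N$, this extension is the expectation of the function at independent Bernoulli variables with means $y_i$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\ge0}$.

\subsection{Interconnected Systems}
As in \cite{NSZ22}, a \emph{network} consists of $N$ subsystems with states $\xi_i\in X_i\subseteq\R^{n_i}$ and modes $p_i$ in finite sets $P_i$, satisfying
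\begin{equation}\label{eq:sys}
\mathsf d\xi_i=f_{ip_i}(\xi_i,\nu_i,w_i)\,\mathsf dt+\sigma_{ip_i}(\xi_i)\,\mathsf dW_i+\rho_{ip_i}(\xi_i)\,\mathsf d\mathsf P_i,
\qquad w_{ij}=h_{ji}(\xi_j).
\end{equation}
The coefficients are globally Lipschitz, $W_i$ is a Brownian motion, and $\mathsf P_i$ is a vector of Poisson processes with rates $\bar\lambda_{il}$. The mode $p_i$ switches to $p'$ at a bounded rate $\tilde\lambda^i_{p_ip'}(\xi_i)$. The noises and switching clocks of different subsystems are independent.

We fix feedback controllers $\nu_i$. We assume throughout that the resets map $X_i$ into itself, and that the closed loop has a right-continuous solution in $X\times P=\prod_iX_i\times\prod_iP_i$ for all times. Its generator, including the switching term, is $\cL=\sum_i\cL_i$, where
\begin{align*}
\cL_i\phi={}&\partial_{x_i}\phi\,f_{ip_i}+\tfrac12\mathsf{Tr}\big(\sigma_{ip_i}\sigma_{ip_i}^\top\partial_{x_i,x_i}\phi\big)
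+\sum_l\bar\lambda_{il}\big(\phi(x_i+\rho_{ip_i}^{l},p_i)-\phi\big)\\
&+\sum_{p'\ne p_i}\tilde\lambda^i_{p_ip'}(x_i)\big(\phi(x_i,p')-\phi\big).
\end{align*}
Here $\rho^l_{ip_i}$ is the $l$-th column of $\rho_{ip_i}(x_i)$, and the other arguments of $\phi$ are held fixed.

We use the following standard consequence of It\^o's formula, localization and Fatou's lemma. Let $\phi(t,x,p)\ge0$ be of class $C^{1,2}$, with $(\partial_t+\cL)\phi\le C$ on $[0,T]\times X\times P$ for a constant $C\ge0$. Then every stopping time $\tau$ satisfies
\begin{equation}\label{eq:dynkin}
\EE\,\phi\big(\tau\wedge T,\xi(\tau\wedge T),p(\tau\wedge T)\big)\le\phi(0,\xi(0),p(0))+CT.
\end{equation}

\section{Control Pseudo-Barrier and Barrier Functions}

Each subsystem has Borel initial and unsafe sets $X_{0_i},X_{u_i}\subseteq X_i$. The network starts from any point of $X_0=\prod_iX_{0_i}$, in any mode. Let $X_u^k$ be the set of states with $x_i\in X_{u_i}$ for at least $k$ indices $i$, and let $\tau_k$ be its first entrance time. The unsafe set of \cite{NSZ22} is $X_u^N$.

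\begin{definition}\label{def:cpbf}
Let $\B_i:X_i\times P_i\to\R_{\ge0}$ be restrictions of $C^2$ functions of $x_i$. Let $\lambda_i>0$ and $\gamma_i,\kappa_i,\psi_i,\delta_{ij}\ge0$, with $\delta_{ii}=0$. Suppose that, in every mode,
\begin{equation}\label{eq:levels}
\B_i\le\gamma_i\ \text{ on }X_{0_i},\qquad \B_i\ge\lambda_i\ \text{ on }X_{u_i}.
\end{equation}
The $\B_i$ are control pseudo-barrier functions (CPBF) with \emph{general gains} $g_i\in\mathcal K_\infty$ if, on $X\times P$,
\begin{equation}\label{eq:G}
\cL_i\B_i\le-\kappa_ig_i(\B_i)+\sum_j\delta_{ij}g_j(\B_j)+\psi_i.
\end{equation}
They are CPBF with \emph{saturated gains} if, on $X\times P$,
\begin{equation}\label{eq:S}
\cL_i\B_i\le-\kappa_i\B_i+\sum_j\delta_{ij}\min\{\B_j,\lambda_j\}+\psi_i.
\end{equation}
\end{definition}

By right-continuity, at least $k$ of the inequalities $\B_i\ge\lambda_i$ hold at time $\tau_k$ whenever it is finite. Note that \eqref{eq:S} does not require $\B_i$ to be bounded.

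\begin{remark}\label{rem:source}
In the notation of \cite{NSZ22}, Definition 3.1 and Assumption 1 of that paper bound the coupling term of subsystem $i$ by
\[
\sum_j\hat\delta_{ij}\,\hat\gamma_j\big(\alpha_j(\|h_{ji}(x_j)\|^2)\big),
\qquad\text{where }\alpha_j(\|h_{ji}(x_j)\|^2)\le\B_j .
\]
They therefore imply \eqref{eq:G} with $g_i=\hat\gamma_i$, $\kappa_i=\hat\lambda_i$ and $\delta_{ij}=\hat\delta_{ij}$, each constant being taken in the worst mode. Suppose also that $\hat\gamma_j(s)=s$ and $\alpha_j(\|h_{ji}\|^2)\le L\lambda_j$ for some $L\ge1$. Then \eqref{eq:S} holds with $\delta_{ij}=L\hat\delta_{ij}$. Such an $L$ exists whenever the internal outputs are bounded, and $L=1$ in the case study of \cite{NSZ22}.
\end{remark}

\begin{definition}
A function $\B:X\times P\to\R_{\ge0}$, of class $C^2$ in $x$, is a control barrier function (CBF) for $X_u^k$ if
\[
\B\le\gamma_*\text{ on }X_0,\qquad \B\ge\lambda_*\text{ on }X_u^k,\qquad \cL\B\le-\kappa_*(\B)+\psi_*\text{ on }X\times P,
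\]
for some $\lambda_*>\gamma_*$, $\psi_*\ge0$ and $\kappa_*\in\mathcal K_\infty$.
\end{definition}

If $\kappa_*(s)\ge cs$ with $c>0$ and $c\lambda_*\ge\psi_*$, then Kushner's inequality \cite[Chapter III, Theorem 1]{Kus67} gives
\begin{equation}\label{eq:kushner}
\PP\{\tau_k\le T\}\le1-(1-\gamma_*/\lambda_*)e^{-\psi_*T/\lambda_*}.
\end{equation}
We use \eqref{eq:kushner} only for comparison.

\begin{problem}
Given only the constants in Definition~\ref{def:cpbf}, find the smallest valid upper bound on $\PP\{\tau_k\le T\}$.
\end{problem}

Independence enters through the next lemma. It says that no second-order terms appear under multi-affine composition.

\begin{lemma}\label{lem:chain}
If $F$ is multi-affine, then $\cL[F(\B_1,\dots,\B_N)]=\sum_i\partial_iF(\B_1,\dots,\B_N)\,\cL_i\B_i$.
\end{lemma}

\section{Compositional Construction of CBF}

\subsection{Saturated Gains}
Assume $\gamma_i\le\lambda_i$, and normalize by the unsafe levels:
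\[
Y_i=\frac{\B_i}{\lambda_i},\qquad z_i=\frac{\gamma_i}{\lambda_i},\qquad a_i=\frac{\psi_i}{\lambda_i},\qquad q_{ij}=\frac{\delta_{ij}\lambda_j}{\lambda_i}.
\]
Put
\[
r_i=\kappa_i-a_i-\sum_jq_{ij},\qquad d_i=\max\{r_i,0\},\qquad \omega=\sum_i\max\{-r_i,0\}.
\]
Thus $\omega=0$ exactly when the \emph{margin condition} holds:
\begin{equation}\label{eq:margin}
\kappa_i\lambda_i\ge\psi_i+\sum_j\delta_{ij}\lambda_j\qquad\text{for all }i.
\end{equation}

\begin{definition}
The associated \emph{noisy voter model} is the Markov chain $\eta(t)\in\{0,1\}^N$ in which coordinate $i$ is set to $1$ at rate $a_i$, is set to $0$ at rate $d_i$, and copies coordinate $j$ at rate $q_{ij}$. Its generator is denoted by $\cA$. We write $H_k(t,\eta)$ for the probability that the chain, started at $\eta$, visits a state with at least $k$ ones during $[0,t]$. We put $H=H_N$.
\end{definition}

The next theorem is our main result.

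\begin{theorem}\label{thm:main}
Consider CPBF with saturated gains and $\gamma_i\le\lambda_i$, and let $T>0$.
\begin{enumerate}
\item[(a)] The function $\B(t,x,p)=e^{-\omega t}H(T-t,Y(x,p))$ is nonnegative and satisfies $(\partial_t+\cL)\B\le0$ on $[0,T]\times X\times P$. Moreover,
\begin{equation}\label{eq:main}
\PP\{\tau_N\le T\}\le e^{\omega T}H(T,z).
\end{equation}
\item[(b)] If \eqref{eq:margin} holds, then
\[
\sup\PP\{\tau_N\le T\}=H(T,z).
\]
The supremum is over all networks of $N$ subsystems, with their initial and unsafe sets, that admit functions satisfying \eqref{eq:levels} and \eqref{eq:S} with the given constants.
\end{enumerate}
\end{theorem}

Part (a) rests on two lemmas. Define a linear operator $\cD$ on multi-affine polynomials by
\begin{equation}\label{eq:D}
\cD y^S=\sum_{i\in S}\Big(a_iy^{S\setminus i}+\sum_jq_{ij}y^{(S\setminus i)\cup j}-\kappa_iy^S\Big).
\end{equation}

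\begin{lemma}\label{lem:comp}
Under \eqref{eq:S}, every positive multi-affine $F$ satisfies
\[
\cL[F(Y)]\le(\cD F)(Y)\le(\cA F)(Y)+\omega F(Y).
\]
If $\omega=0$, then $\cD=\cA$.
\end{lemma}

\begin{lemma}\label{lem:pos}
For every $t\ge0$, the polynomial $H(t,\cdot)$ is positive. Moreover, $(\partial_t-\cA)H(t,y)=\zeta(t)\,y^{[N]}$ with $\zeta(t)\ge0$.
\end{lemma}

Part (b) follows from a family of extremal networks.

\begin{lemma}\label{lem:ext}
Assume \eqref{eq:margin} and $\gamma_i\le\lambda_i$. For $\varepsilon\in(0,1)$ and $\beta>0$, there is a network of scalar single-mode subsystems satisfying \eqref{eq:levels}, \eqref{eq:S} and $\B_i\le\lambda_i/(1-\varepsilon)$, such that for all $k\in[N]$ and $T>0$,
\[
\liminf_{\varepsilon\to0}\,\liminf_{\beta\to\infty}\,\PP\{\tau_k\le T\}\ge H_k(T,z).
\]
\end{lemma}

\begin{remark}
For $N=1$ we have $H(T,z)=1-(1-z)e^{-aT}$, which is \eqref{eq:one}. Under \eqref{eq:margin}, no bound that uses only \eqref{eq:levels} and \eqref{eq:S} can be smaller than \eqref{eq:main}, whatever composition rule it is based on. Optimality refers to these inequalities; a network with further structure may be safer.

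Independence is essential. With a common noise, $N$ uncoupled copies of a worst-case subsystem would fail together, and \eqref{eq:one} could not be improved.
\end{remark}

\begin{remark}
The chain $\eta$ has $2^N$ states, but $H$ is easy to bound. To reach $\one$, every coordinate must start at $1$, be set to $1$, or perform a copy. These events are independent across coordinates, so
\begin{equation}\label{eq:crude}
H(T,z)\le\prod_i\Big(z_i+T\Big(a_i+\sum_jq_{ij}\Big)\Big).
\end{equation}
Bounds suited to long horizons are given below.
\end{remark}

\subsection{General Gains}
For $\mu\in\R_{>0}^N$ and $\theta>0$, put
\[
\Phi_\theta(s)=\frac1\theta\Big(\prod_i(1+\theta\mu_is_i)-1\Big),\qquad \Phi_0(s)=\sum_i\mu_is_i,\qquad \Psi=\sum_i\mu_i\psi_i.
\]
At $\theta=0$, formulas are read as limits, with the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:prod}
Consider CPBF with general gains and $\B_i\le b_i\in(0,\infty]$. Let $\mu\in\R^N_{>0}$ and $\theta\ge0$ satisfy
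\begin{equation}\label{eq:sg}
\epsilon_j:=\frac{\kappa_j}{1+\theta\mu_jb_j}-\frac1{\mu_j}\sum_i\mu_i\delta_{ij}>0\qquad\text{for all }j.
\end{equation}
Put $\gamma_*=\Phi_\theta(\gamma_1,\dots,\gamma_N)$ and $\lambda_*=\min_{|S|=k}\Phi_\theta\big((\lambda_i1_{i\in S})_{i\in[N]}\big)$. If $\lambda_*>\gamma_*$, then $\B=\Phi_\theta(\B_1,\dots,\B_N)$ is a CBF for $X_u^k$.

Suppose moreover that $\epsilon_jg_j(s)\ge cs$ for all $j$ and $s\ge0$, with $c>0$. Then one may take $\kappa_*(s)=cs$ and $\psi_*=c(e^{\theta\Psi/c}-1)/\theta$, and
\[
\PP\{\tau_k\le T\}\le(\gamma_*+\psi_*T)/\lambda_*.
\]
\end{theorem}

\begin{remark}
For $\theta=0$, condition \eqref{eq:sg} is the small-gain condition $\mu^\top(-\Lambda+\Delta)<0$ of \cite{NSZ22}. The case $\theta=0$, $k=N$ is thus \cite[Theorem 4.2]{NSZ22}. If the $b_i$ are finite, for instance on compact state sets, the same small-gain condition gives \eqref{eq:sg} for all small $\theta>0$.
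\end{remark}

\begin{corollary}\label{cor:exp}
Suppose \eqref{eq:levels} and \eqref{eq:G} hold with $g_i(s)=s$ and identical constants $\kappa,\psi,\gamma,\lambda$. Suppose that $\B_i\le b$ with $\lambda\le b<\infty$, and that $\sum_i\delta_{ij}\le\delta<\kappa$ for all $j$. Let $\varphi\in(0,1]$ satisfy $\varphi\lambda>\max\{\gamma,\psi/(\kappa-\delta)\}$. Then there is $c_0>0$, depending only on $\kappa,\delta,\psi,\gamma,\lambda,\varphi$, such that
\[
\PP\{\tau_k\le T\}\le(1+\kappa T)\,e^{-c_0N/b}\qquad\text{for all }k\ge\varphi N\text{ and }T>0.
\]
\end{corollary}

If the constants also satisfy \eqref{eq:margin}, the corollary applies to the networks of Lemma~\ref{lem:ext} and gives $H(T,z)\le(1+\kappa T)e^{-c_0N/\lambda}$. The exact value in Theorem~\ref{thm:main} is then exponentially small in $N$ on every topology.

The next result shows that the dependence on $b$ is real.

\begin{proposition}\label{prop:lower}
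Fix $\kappa>\delta>0$, $\lambda>\gamma>0$ and $T>0$. There are constants $b_0,C$ with the following property. Whenever $b_0\le b\le N$, some network satisfies the hypotheses of Corollary~\ref{cor:exp} with $\psi=0$ and $\varphi=1$, and has
\[
\PP\{\tau_N\le T\}\ge e^{-CN/b}.
\]
\end{proposition}

Taking $b=N$, we see that \eqref{eq:levels}, \eqref{eq:G} and the small-gain condition alone imply no decay in $N$.

\section{Computation of CBF for Fully-Interconnected Networks}

Let $N\ge2$, and suppose that $a_i=a>0$, $z_i=z$, $\kappa_i=\kappa$ and $q_{ij}=q$ for $i\ne j$. Put
\[
u_m=m\big(\kappa-(N-m)q\big),\qquad v_m=(N-m)(a+mq).
\]
For $k\in[N]$ and $s\ge0$, define
\[
c_1=\frac1{v_0},\qquad c_{m+1}=\frac{s+u_m}{v_m}\,c_m\quad(1\le m<k),
\]
and
\[
h_s=\sum_{m=1}^kc_me_m,\qquad \Gamma_s=\sum_{m=1}^kc_m\binom Nmz^m,\qquad \Lambda_s=\sum_{m=1}^kc_m\binom km .
\]

\begin{theorem}\label{thm:full}
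Consider CPBF with saturated gains and these constants, and assume $\kappa\ge(N-1)q$.
\begin{enumerate}
\item[(a)] We have $\cL[h_s(Y)]\le1+s\,h_s(Y)$. Consequently,
\[
\PP\{\tau_k\le T\}\le\frac{\Gamma_0+T}{\Lambda_0},\qquad
\EE\,e^{-s\tau_k}\le\frac{1+s\Gamma_s}{1+s\Lambda_s}\quad(s>0).
\]
\item[(b)] If $z=0$ and \eqref{eq:margin} holds, then $\sup\EE\,e^{-s\tau_k}=1/(1+s\Lambda_s)$ for all $k\in[N]$ and $s>0$. The supremum is taken as in Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

These bounds take $O(k)$ arithmetic operations to evaluate.

\section{Case Study}

We take the Kuramoto network of \cite{NSZ22}, with $N=100$ and with the coupling strength raised from $0.001$ to $1$. Let $x_i\in\R$ be the deviation of the $i$-th phase from $\pi/2$. Then
\[
\mathsf dx_i=\Big(\Omega_{p_i}+\frac1{100}\sum_{j\ne i}\sin(x_j-x_i)+\nu_i\Big)\mathsf dt+G_{p_i}\mathsf dW_i+R_{p_i}\mathsf d\mathsf P_i,
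\]
where $\Omega_p,G_p,R_p\in\{0.1,0.12\}$ and the Poisson rate is $0.1$. The switching rates are arbitrary. Let $X_{0_i}=\{|x_i|\le\pi/60\}$, $X_{u_i}=\{|x_i|\ge7\pi/16\}$ and $T=5$.

Choose $\B_i=x_i^2$, $\lambda_i=(7\pi/16)^2>1$ and $\nu_i=-\Omega_{p_i}-0.1R_{p_i}-\frac52x_i$. Since $|\sin(x_j-x_i)|\le|x_i|+\min\{|x_j|,1\}$, we have
\[
2x_i\sin(x_j-x_i)\le3x_i^2+\min\{x_j^2,1\}.
\]
It follows that
\[
\cL_i\B_i\le-2\B_i+0.01\sum_{j\ne i}\min\{\B_j,\lambda_j\}+0.01584 .
\]
Hence \eqref{eq:levels}, \eqref{eq:S} and \eqref{eq:margin} hold with $\kappa=2$, $a=q=0.01$ and $z=0.0015$.

The additive CBF $\sum_iY_i$ and \eqref{eq:kushner} give the bound $1-(1-0.15/k)e^{-5/k}$. In Theorem~\ref{thm:full} with $s=0$, the coefficients are
\[
c_m=\frac1m\prod_{l=1}^{m-1}\frac{100+l}{100-l}.
\]
The first term of $\Gamma_0$ is $0.15$, and successive terms have ratio $zm(100+m)/(m+1)^2<0.04$. Thus $\Gamma_0<0.16$. Since $c_m\ge1/(m+1)$, we have $\Lambda_0\ge(2^{k+1}-1)/(k+1)-1$. For $k=100$ we use instead $\Lambda_0\ge c_{100}=\frac1{200}\binom{200}{100}$. Table~\ref{tab} shows the resulting bounds.

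\begin{table}[ht]
\caption{Bounds on $\PP\{\tau_k\le5\}$ from the same local functions.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$k$ & $10$ & $20$ & $50$ & $100$\\
\midrule
Weighted sum (rounded) & $0.40$ & $0.23$ & $0.098$ & $0.050$\\
Theorem~\ref{thm:full} & $0.028$ & $5.2\times10^{-5}$ & $1.2\times10^{-13}$ & $1.2\times10^{-56}$\\
\bottomrule
\end{tabular}
\end{table}

One can also use the constants reported for the first reachability task in \cite[Section 8]{NSZ22}, which we take as given. They are $\gamma_i=3.2$, $\lambda_i=4300$, $\psi_i=52$, $\kappa_i=5\times10^{-5}$ and $\delta_{ij}=5\times10^{-7}$. Here \eqref{eq:margin} fails and $\omega<1.21$. By Remark~\ref{rem:source}, \eqref{eq:main} and \eqref{eq:crude},
\[
\PP\{\tau_N\le5\}\le e^{6.05}(0.0615)^{100}<10^{-118}.
\]
The bound obtained there for the same event is $0.06$.

\section{Conclusion}

Multi-affine composition turns the independence of the subsystem noises into stronger guarantees, using the same local functions and controllers. For saturated gains satisfying the margin condition, the worst-case probability that all subsystems are unsafe at once is a hitting probability of a noisy voter model. For general gains, products of the local functions extend the known small-gain construction. We have not determined the exact worst case for unsaturated gains, for constants violating \eqref{eq:margin}, or for $k<N$ at a fixed horizon. Efficient evaluation of $H$ on general graphs is also left open.

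\section{Appendix}

\begin{proof}\textbf{(Lemma~\ref{lem:chain})}
Fix $i$ and write $F=F_0+y_i\,\partial_iF$, where $F_0$ and $\partial_iF$ do not depend on $y_i$. The operator $\cL_i$ is linear, acts only on $(x_i,p_i)$, and annihilates functions that do not depend on these variables. Hence $\cL_i[F(\B_1,\dots,\B_N)]=\partial_iF\,\cL_i\B_i$. Now sum over $i$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:comp})}
By linearity and positivity, it suffices to consider $F=y^S$. Lemma~\ref{lem:chain} and \eqref{eq:S} give
\[
\cL[Y^S]\le\sum_{i\in S}Y^{S\setminus i}\Big(a_i+\sum_jq_{ij}\min\{Y_j,1\}-\kappa_iY_i\Big).
\]
For $j\ne i$ we have
\[
Y^{S\setminus i}\min\{Y_j,1\}\le Y^{(S\setminus i)\cup j}.
\]
Indeed, bound the minimum by $1$ if $j\in S$, and by $Y_j$ if $j\notin S$. This proves the first inequality.

The three kinds of updates of the voter model give
\[
\cA y^S=\sum_{i\in S}\Big(a_iy^{S\setminus i}+\sum_jq_{ij}y^{(S\setminus i)\cup j}-\Big(a_i+d_i+\sum_jq_{ij}\Big)y^S\Big).
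\]
Since $a_i+d_i+\sum_jq_{ij}=\kappa_i+\max\{-r_i,0\}$, we obtain
\[
\cD y^S=\cA y^S+\sum_{i\in S}\max\{-r_i,0\}\,y^S.
\]
The remaining claims follow.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:pos})}
Realize the updates of the voter model by independent Poisson clocks. Apply them to a vector of formal symbols, initially $(y_1,\dots,y_N)$. An update at $i$ writes in position $i$ the symbol $1$, the symbol $0$, or the current symbol in position $j$. Substituting any $\eta\in\{0,1\}^N$ for $y$ yields the voter model started at $\eta$.

Let $S_s$ be the set of indices $j$ such that the symbol $y_j$ is present at time $s$. A symbol $y_j$ that has disappeared never returns, so $S_s$ is nonincreasing in $s$. Call a time $s$ \emph{clean} if the symbol $0$ is absent at time $s$. Time $0$ is clean. The model started at $\eta$ equals $\one$ at time $s$ if and only if $s$ is clean and $\eta^{S_s}=1$.

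The sets $S_s$, for clean $s\in[0,t]$, form a nonempty finite chain under inclusion. Let $S^*$ be the smallest of them. The model visits $\one$ during $[0,t]$ if and only if $\eta^{S^*}=1$. Since $S^*$ depends only on the clocks,
\[
H(t,y)=\sum_{S\subseteq[N]}\PP\{S^*=S\}\,y^S .
\]
This polynomial is positive.

Kolmogorov's backward equation for the chain stopped at $\one$ gives $(\partial_t-\cA)H(t,\eta)=0$ for $\eta\ne\one$. At $\eta=\one$, we have $\partial_tH=0$ and $\cA H\le0$, because $H(t,\one)=1$ is the maximum of $H(t,\cdot)$ on $\{0,1\}^N$. Put $\zeta(t)=-\cA H(t,\one)\ge0$. Then $(\partial_t-\cA)H$ and $\zeta(t)y^{[N]}$ agree on $\{0,1\}^N$. Both are multi-affine, so they agree everywhere.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:ext})}
\emph{Construction.} Put
\[
a_i^\varepsilon=(1-\varepsilon)a_i,\qquad q^\varepsilon_{ij}=(1-\varepsilon)q_{ij},\qquad m(x)=\max\{0,\min\{x,1-x\}\}.
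\]
On $X=[0,1]^N$, consider
\[
\mathsf d\xi_i=f_i(\xi)\,\mathsf dt+m(\xi_i)\,(\mathsf d\mathsf P_i^+-\mathsf d\mathsf P_i^-),\qquad
f_i(x)=a_i^\varepsilon+\sum_jq_{ij}^\varepsilon x_j-\kappa_ix_i,
\]
where the $\mathsf P_i^\pm$ are independent Poisson processes of rate $\beta$. This is a network of the form \eqref{eq:sys}. The jumps preserve the cube. By \eqref{eq:margin}, the flow also preserves it, and $|f_i|\le\kappa_i$ there.

Let $\B_i=\lambda_ix_i/(1-\varepsilon)$, $X_{u_i}=[1-\varepsilon,1]$ and $X_{0_i}=\{(1-\varepsilon)z_i\}$. Then \eqref{eq:levels} holds. The jumps are symmetric, so
\[
\cL_iY_i=a_i+\sum_jq_{ij}x_j-\kappa_iY_i.
\]
Since $x_j\le\min\{Y_j,1\}$, this gives \eqref{eq:S}.

\emph{Concentration near the vertices.} Let $V(x)=\sum_jx_j(1-x_j)$ and $U_j(t)=\EE[\xi_j(t)(1-\xi_j(t))]$. As $m(x)\ge x(1-x)$ on $[0,1]$,
\[
\cL[x_j(1-x_j)]=(1-2x_j)f_j(x)-2\beta m(x_j)^2\le\kappa_j-2\beta\big(x_j(1-x_j)\big)^2 .
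\]
Jensen's inequality gives $\dot U_j\le\kappa_j-2\beta U_j^2$. The function $\sqrt{\kappa_j/(2\beta)}+1/(2\beta t)$ is a supersolution that is infinite at $t=0$, so it bounds $U_j$. Since $V$ is bounded, we conclude that
\begin{equation}\label{eq:conc}
\EE V(\xi(T))\to0,\qquad \int_0^T\EE V(\xi(t))\,\mathsf dt\to0\qquad\text{as }\beta\to\infty .
\end{equation}

\emph{Comparison with the voter model.} Let $\cA^\varepsilon$ and $H_k^\varepsilon$ belong to the voter model with rates $a^\varepsilon_i$, $q^\varepsilon_{ij}$ and $d_i^\varepsilon=\kappa_i-a_i^\varepsilon-\sum_jq^\varepsilon_{ij}\ge0$. For multi-affine $F$, we have $\cL F=\sum_if_i\,\partial_iF$. Comparing with \eqref{eq:D} on monomials shows that
\begin{equation}\label{eq:diff}
(\cL-\cA^\varepsilon)F(x)=-\sum_{i\ne j}q_{ij}^\varepsilon\,x_j(1-x_j)\,\partial_i\partial_jF(x).
\end{equation}

Next, suppose that $F$ vanishes at all vertices with fewer than $k$ ones, and let $x\in X\setminus X_u^k$. A Bernoulli vector with means $x_j$ can have at least $k$ ones only if some coordinate with $x_j<1-\varepsilon$ equals one. Therefore
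\begin{equation}\label{eq:van}
|F(x)|\le\max_{\{0,1\}^N}|F|\sum_{j:\,x_j<1-\varepsilon}x_j\le\frac{V(x)}{\varepsilon}\max_{\{0,1\}^N}|F| .
\end{equation}
This applies to $H_k^\varepsilon(0,\cdot)$. By the backward equation, it also applies to $(\cA^\varepsilon-\partial_t)H_k^\varepsilon(t,\cdot)$. Together with \eqref{eq:diff}, it gives
\[
|(\cL-\partial_t)H^\varepsilon_k|\le C\,V\qquad\text{on }[0,T]\times(X\setminus X_u^k),
\]
where $C$ does not depend on $\beta$.

Apply Dynkin's formula to $H_k^\varepsilon(T-t,\xi(t))$ up to time $\tau_k\wedge T$. On $\{\tau_k\le T\}$, the terminal value is at most $1$. On the complement, it is at most $V(\xi(T))/\varepsilon$ by \eqref{eq:van}. Hence
\[
H_k^\varepsilon\big(T,(1-\varepsilon)z\big)\le\PP\{\tau_k\le T\}+\frac1\varepsilon\,\EE V(\xi(T))+C\int_0^T\EE V(\xi(t))\,\mathsf dt .
\]
Let $\beta\to\infty$ and use \eqref{eq:conc}. Then let $\varepsilon\to0$. Finite-horizon hitting probabilities of a finite Markov chain are continuous in its rates and initial law, so the left side tends to $H_k(T,z)$.
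\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
By Lemma~\ref{lem:pos}, the polynomial $H(T-t,\cdot)$ is positive, so $\B\ge0$. Lemmas~\ref{lem:comp} and~\ref{lem:pos} give
\[
(\partial_t+\cL)\B\le e^{-\omega t}\big((\cA-\partial_t)H\big)(T-t,Y)=-e^{-\omega t}\zeta(T-t)\,Y^{[N]}\le0 .
\]
Positivity also makes $H(t,\cdot)$ nondecreasing on all of $\R^N_{\ge0}$. Initially $Y\le z$, so $\B\le H(T,z)$ at time $0$. On $\{\tau_N\le T\}$, we have $Y\ge\one$ at time $\tau_N$. At that time, therefore,
\[
\B\ge e^{-\omega T}H(T-\tau_N,\one)=e^{-\omega T}.
\]
Now \eqref{eq:dynkin} with $C=0$ proves \eqref{eq:main}. Part (b) follows from (a) with $\omega=0$ and Lemma~\ref{lem:ext} with $k=N$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:prod})}
The bounds on $X_0$ and $X_u^k$ follow from \eqref{eq:levels} and the monotonicity of $\Phi_\theta$. Put $\Pi=1+\theta\B=\prod_i(1+\theta\mu_i\B_i)$. By Lemma~\ref{lem:chain},
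\[
\cL\B=\Pi\sum_i\frac{\mu_i\,\cL_i\B_i}{1+\theta\mu_i\B_i}.
\]
Insert \eqref{eq:G}. Bound the denominator below by $1$ in the nonnegative terms, and above by $1+\theta\mu_ib_i$ in the decay term. Collecting the coefficients of $g_j(\B_j)$ gives
\begin{equation}\label{eq:prod}
\cL\B\le\Pi\Big(\Psi-\sum_j\mu_j\epsilon_jg_j(\B_j)\Big).
\end{equation}

Let $\ell(v)=\theta^{-1}\log(1+\theta v)$. Since $\log(1+x)\le x$, we have $\sum_j\mu_j\B_j\ge\ell(\B)$. Thus $\mu_j\B_j\ge\ell(\B)/N$ for some $j$. Define
\[
\kappa_*(v)=\frac12\min_j\mu_j\epsilon_j\,g_j\Big(\frac{\ell(v)}{N\mu_j}\Big),\qquad
\psi_*=\sup_{v\ge0}\,(1+\theta v)\big(\Psi-\kappa_*(v)\big).
\]
Then $\kappa_*\in\mathcal K_\infty$ and $0\le\psi_*<\infty$. By \eqref{eq:prod},
\[
\cL\B\le\Pi\big(\Psi-2\kappa_*(\B)\big)\le-\kappa_*(\B)+\psi_*.
\]
So $\B$ is a CBF.

Now suppose that $\epsilon_jg_j(s)\ge cs$. Then \eqref{eq:prod} gives $\cL\B\le\Pi(\Psi-c\,\ell(\B))$, which is the required inequality if $\theta=0$. If $\theta>0$, put $M=e^{\theta\Psi/c}$. Then
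\begin{equation}\label{eq:lin}
\cL\B\le\frac c\theta\,\Pi\log\frac M\Pi\le\frac c\theta(M-\Pi)=-c\B+\frac c\theta(M-1).
\end{equation}
The probability bound follows from \eqref{eq:dynkin} with $C=c(M-1)/\theta$.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:exp})}
Choose $\vartheta>0$ so small that
\[
c:=\frac\kappa{1+\vartheta}-\delta>0,\qquad
c':=\frac{\varphi\lambda}{1+\vartheta}-\max\Big\{\gamma,\frac\psi c\Big\}>0 .
\]
Take $\mu=\one$ and $\theta=\vartheta/b$, so that $\epsilon_j\ge c$. By \eqref{eq:lin}, $\cL\Pi\le c\,e^{\theta N\psi/c}$. Initially, $\Pi\le e^{\theta N\gamma}$. Since $\theta\lambda\le\vartheta$ and $\log(1+x)\ge x/(1+x)$, at time $\tau_k$ we have
\[
\Pi\ge(1+\theta\lambda)^k\ge e^{\theta N\varphi\lambda/(1+\vartheta)}.
\]
Thus \eqref{eq:dynkin} gives $\PP\{\tau_k\le T\}\le(1+cT)e^{-\theta Nc'}$. Take $c_0=\vartheta c'$ and note that $c\le\kappa$.
\end{proof}

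\begin{proof}\textbf{(Proposition~\ref{prop:lower})}
Put $C_1=2\lambda e^{\kappa T}/(\delta T)$ and $b_0=\max\{2\gamma,\lambda,C_1+2\}$. Subsystem $i$ has one mode and a state $(x_i,w_i)$ in the triangle $\{x\ge0,\ w\ge0,\ x+bw\le b\}$. Between jumps,
\[
\dot x_i=-\kappa x_i+\frac\delta{N-1}\sum_{j\ne i}x_j,\qquad \dot w_i=-\kappa w_i .
\]
The state jumps to $(x_i+bw_i,0)$ at rate $\gamma/b$, and to $(x_i,0)$ at rate $1-\gamma/b$. The product of the triangles is invariant because $\delta<\kappa$.

Let $\B_i=x_i+\gamma w_i\le b$, $X_{0_i}=\{(0,1)\}$ and $X_{u_i}=\{x_i\ge\lambda\}$. The jump terms in $\cL_i\B_i$ add up to
\[
\frac\gamma b(b-\gamma)w_i-\Big(1-\frac\gamma b\Big)\gamma w_i=0.
\]
So \eqref{eq:levels} and \eqref{eq:G} hold with $g_i(s)=s$, $\psi_i=0$ and $\delta_{ij}=\delta/(N-1)$ for $i\ne j$.

Let $J$ be the number of subsystems whose first jump is of the first kind and occurs by time $T/2$. It is binomial with parameters $N$ and $\varpi=(1-e^{-T/2})\gamma/b\le1/2$. Each of these subsystems has $x_j(t)\ge be^{-\kappa t}$ on $[T/2,T]$. By variation of constants,
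\[
x_i(T)\ge\frac T2\,e^{-\kappa T}\,\frac\delta N\,(J-1)\,b\qquad\text{for all }i.
\]
Hence all subsystems are unsafe at time $T$ if $J\ge n:=1+\lceil C_1N/b\rceil$.

Since $b_0\le b\le N$, we have $n\le(C_1+2)N/b\le N$. Therefore
\[
\PP\{J=n\}\ge\Big(\frac{N\varpi}n\Big)^ne^{-2N\varpi}
\ge\min\Big\{1,\frac{(1-e^{-T/2})\gamma}{C_1+2}\Big\}^{(C_1+2)N/b}e^{-2\gamma N/b}.
\]
The right side has the form $e^{-CN/b}$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:full})}
Sum \eqref{eq:D} over all $S$ with $|S|=m$. The terms with $j\notin S$ contribute $m(N-m)q\,e_m$. The terms with $j\in S$, together with the terms in $a$, contribute $(N-m+1)(a+(m-1)q)\,e_{m-1}$. Hence
\[
\cD e_m=-u_me_m+v_{m-1}e_{m-1}.
\]
Since $\kappa\ge(N-1)q$, all $u_m$ and $c_m$ are nonnegative, so $h_s$ is positive. The recursion for $c_m$ gives
\begin{equation}\label{eq:eig}
\cD h_s=1+s\,h_s-(s+u_k)\,c_k\,e_k .
\end{equation}
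Lemma~\ref{lem:comp} now yields $\cL[h_s(Y)]\le1+s\,h_s(Y)$.

Initially $h_s(Y)\le\Gamma_s$. At time $\tau_k$ we have $e_m(Y)\ge\binom km$, so $h_s(Y)\ge\Lambda_s$. The first bound in (a) is \eqref{eq:dynkin} applied to $h_0(Y)$ with $C=1$. The second is \eqref{eq:dynkin} applied to $e^{-st}(1+s\,h_s(Y))$ with $C=0$, followed by $T\to\infty$.

For (b), we have $\cD=\cA$. Let $\tau$ be the first time at which the voter model, started at $0$, has $k$ ones. The polynomial $e_k$ vanishes at vertices with fewer than $k$ ones. By \eqref{eq:eig}, the process $e^{-st}(1+s\,h_s(\eta(t)))$ stopped at $\tau$ is therefore a bounded martingale. Its initial value is $1$. The number of ones changes by at most one at each update, so $h_s(\eta(\tau))=\Lambda_s$. Optional stopping gives
\[
\int_0^\infty se^{-sT}H_k(T,0)\,\mathsf dT=\EE\,e^{-s\tau}=\frac1{1+s\Lambda_s}.
\]
For any network, $\EE\,e^{-s\tau_k}=\int_0^\infty se^{-sT}\,\PP\{\tau_k\le T\}\,\mathsf dT$. Lemma~\ref{lem:ext} and two applications of Fatou's lemma show that the supremum is at least $1/(1+s\Lambda_s)$. Part (a) with $\Gamma_s=0$ gives the reverse inequality.
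\end{proof}

\end{document}
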